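# Transmission Strength from Outcomes Alone: Minimax Rates under Delayed Network Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When the weights of a network are unobserved and change at every date, the unknowns grow faster than the outcome data, and measurements of the network appear indispensable for learning how strongly shocks transmit. We show that outcomes alone suffice, and that the attainable accuracy is set by how quickly the network can react to them. In a Gaussian network autoregression with known support and constant strength, let the row-normalized weights change arbitrarily, except that they cannot use the latest $L$ outcomes. With $T$ dates and smallest partner count $D$, the minimax rate for strength is $T^{-1/(D+1)}$ when $L=0$. For every fixed $L\ge1$ it is

$$T^{-1/2}\,(\log T/\log\log T)^{(D-1)/2^{L+1}} .$$

Each further date of delay halves the exponent of the logarithm. No fixed delay restores the parametric rate, but a delay of order $\log\log\log T$ does. With unrestricted date effects and no delay, strength is estimable exactly when two nodes have no partner in common, and we find the minimax rate in that case too.

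*Keywords:* identification; incidental parameters; feedback; minimax rates; incomplete polynomials; network autoregression.

## 1 Introduction

Output in one economy follows lagged output in its trading partners. An analyst may know who the partners are without knowing their shares. The shares move every year, partly because buyers shift toward partners that have recently done well. If co-movement then rises, has transmission become stronger, or have the shares been rearranged?

Papamichalis, Ruane and Papamichalis (2026), henceforth PRP, formulate this as the separation of strength from composition. Their Theorem 6.1 shows that outcomes at one date determine a row of the network only up to a fiber of dimension $N-3$. They argue informally that further dates do not help when composition moves every period. They therefore add noisy network reports and a fixed-dimensional chart for composition.

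We hold strength fixed over a window, remove both the reports and the chart, and pose three questions. Does information about strength build up over dates? How does it depend on the speed with which composition responds to outcomes? When does it fail to build up at all?

The starting point is that a weighted average of equal numbers does not depend on the weights. When a node's partners nearly agree, its exposure is nearly known. The obstacle is feedback. A network that sees the latest outcomes can imitate a different strength at all other dates. A network that cannot see them can still perturb them, and so acquire partial knowledge of what it has not seen. The rates measure how far this indirect knowledge reaches.

Table 1 lists the closest work. Network autoregressions use an observed matrix (Zhu et al., 2017), and Hayes and Levin (2024) give minimax bounds for observed networks. Methods for noisy networks impose a chart, low rank or sparsity (PRP; Hayes and Levin, 2026; Li, de Paula and Wang, 2026). Outcome-only methods require a matrix that is constant or slowly varying (Manresa, 2016; de Paula, Rasul and Souza, 2025), or drawn independently at each date (Nicholls and Quinn, 1982). We know of no earlier minimax rate indexed by the delay of feedback.

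**Table 1.** Closest work.

| | network data | latent weights | feedback from outcomes |
|---|---|---|---|
| network autoregressions | exact | none | conditioned on |
| PRP | noisy reports | chart, free over dates | allowed |
| denoising methods | noisy matrix | low rank or sparse | not the object of study |
| recovery from outcomes | none | constant or slow | no |
| random coefficients | none | independent over dates | no |
| **this paper** | support only | arbitrary | any rule, with delay $L$ |

Several ingredients are borrowed.

- Identification from rare configurations of regressors is the thin-set idea of Khan and Tamer (2010) and Graham and Powell (2012). Our $L=0$ rate is that of Lipschitz regression at a point (Stone, 1980).
- Removing heterogeneity through orthogonality conditions is functional differencing (Bonhomme, 2012). Chamberlain (2022) shows that feedback can obstruct identification in panels.
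- Nearly parametric rates for Gaussian mixtures (Kim, 2014) are the precedent for $L=1$.
- A polynomial with a zero of high order is small on a whole neighborhood of that zero. This is the phenomenon of incomplete polynomials (Lorentz, 1977).

There are three contributions. The main one is the exact minimax order at every fixed delay (Theorem 5.1). Its upper bound uses weights that pass bias backward in time, and its lower bound uses a composition rule that probes the outcomes it cannot observe. The second is a finite-sample interval that is valid under any predictable composition rule and has optimal order of length over that class (Proposition 5.2). The third is a necessary and sufficient support condition under date effects (Theorem 6.1). As in PRP, strength is a predictive coefficient. All proofs are in the Supplement.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $G_v=N(0,vI)$, and $\|\cdot\|_v$ is the norm of $L^2(G_v)$. The space $\mathrm{Pol}[a,b]$ is spanned by the monomials of total degree between $a$ and $b$. We put $\ell_T=\log T/\log\log T$. Constants $c,C$ may change between lines and never depend on $T$. Symbols $O_P$ are uniform over the model class.

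## 2 Outcome model with delayed composition

### 2.1 Support and dynamics

The number of nodes $N$ is fixed. Node $i$ has a known partner set $J_i\not\ni i$. Put $D=\min_i|J_i|$ and $m=D-1$. We assume $D\ge2$, since a row with one partner is known. Starting from $y_0=0$, we observe

$$y_t=\mu\mathbf 1+A_ty_{t-1}+\varepsilon_t,\qquad A_t=\gamma I+\beta W_t,\qquad t=1,\dots,T. \tag{1}$$

The shocks are independent $N(0,I)$. Each unobserved $W_t$ is row-stochastic, with row $i$ supported on $J_i$. The unknown $\theta=(\mu,\gamma,\beta)^{\mathsf T}$ satisfies $|\mu|\le1$ and $|\gamma|+|\beta|\le\rho$ for a given $\rho\in(0,1)$. The target is the strength $\beta$.

### 2.2 Reaction delay

Let $U$ be an arbitrary random element independent of the shocks. Put $\mathcal F_t=\sigma(U,y_1,\dots,y_t)$, with $\mathcal F_t=\sigma(U)$ for $t\le0$. The class $\mathcal P_L$ consists of all models (1) in which

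$$W_t\ \text{ is }\ \mathcal F_{t-1-L}\text{-measurable for every }t .$$

Thus $\mathcal P_0$ allows every predictable rule, and $\mathcal P_\infty$ allows every exogenous path. No class requires smoothness or stationarity of $W_t$.

A sequence $\tau_T$ is the *minimax rate* if some estimator has $\widehat\beta-\beta=O_P(\tau_T)$ and, for some $c>0$,

$$\liminf_{T\to\infty}\ \inf_{\widetilde\beta}\ \sup_P\ P\{|\widetilde\beta-\beta|\ge c\tau_T\}\ge1/4 .$$

### 2.3 Level and spread

For $y\in\mathbb R^N$, let $x_i(y)$ be the mean of $y$ over $J_i$. Let $d_i(y)\in\mathbb R^{|J_i|-1}$ be orthonormal coordinates of the deviations from that mean within $J_i$. Every exposure has the form

$$(Wy)_i=x_i(y)+c_i^{\mathsf T}d_i(y),\qquad\|c_i\|\le1. \tag{2}$$

Conversely, every $c_i$ with $\|c_i\|\le1/(2N)$ defines a row with positive weights on $J_i$. The choice $c_i=0$ for all $i$ gives the equal-weight matrix $W^0$. Finally, $z(y)\in\mathbb R^{N-1}$ denotes orthonormal coordinates of the projection of $y$ off $\mathbf 1$.

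## 3 A worked example

Suppose every node has two partners. If their lagged outcomes are $x\pm s$, the exposure can be any point of $[x-|s|,x+|s|]$. Compare strength $\beta_0>0$ and equal weights with strength $\beta_0+\delta$.

A network that sees $(x,s)$ can choose the exposure $\beta_0x/(\beta_0+\delta)$, which hides the difference exactly. This is infeasible only when $|s|\lesssim\delta|x|$. Such dates have frequency of order $\delta$, and each contributes relative entropy of order $\delta^2$. The two strengths therefore separate when $T\delta^3$ is large, which gives the rate $T^{-1/3}$.

A delayed network must choose its weights before it sees $x/s$. By Theorem 5.1, delays of one, two and three dates give the rates $T^{-1/2}\ell_T^{1/4}$, $T^{-1/2}\ell_T^{1/8}$ and $T^{-1/2}\ell_T^{1/16}$.

## 4 Weighted estimator

Fix a node $i$ with $|J_i|=D$. Put $r(y)=(1,y_i,x_i(y))^{\mathsf T}$, $r_t=r(y_{t-1})$ and $d_t=d_i(y_{t-1})$. By (2),

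$$y_{ti}=\theta^{\mathsf T}r_t+\beta c_t^{\mathsf T}d_t+\varepsilon_{ti},\qquad\|c_t\|\le1. \tag{3}$$

For every delay we use

$$\widehat\theta=\Big(\sum_tw_tr_tr_t^{\mathsf T}\Big)^{-1}\sum_tw_tr_ty_{ti}, \tag{4}$$

with $\widehat\theta=0$ if the matrix is singular. The weights must suppress the middle term of (3). For $L=0$ they select dates of near agreement:

$$w_t=\mathbf 1\{\|y_{t-2}\|\le R,\ \|d_t\|\le h\},\qquad h=T^{-1/(D+1)},\quad t\ge2. \tag{5}$$

For $L\ge1$ the weights are signed and are built from two families of polynomials.

**Lemma 4.1 (Reproducing and annihilating polynomials).** *Fix a dimension $q$ and $v\ge1$. There are an integer $C_0$ and constants $C_1,c_1>0$ such that, for all integers $1\le a\le b$, there exist polynomials $\kappa_b$ and $\Psi_{a,b}$ on $\mathbb R^q$ of degree at most $C_0b$ with the following properties.*

*(a) $\int\kappa_b\,p\,dG_1=p(0)$ for all $p\in\mathrm{Pol}[0,b]$, and $\|\kappa_b\|_v\le C_1b^{q/4}$.*

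*(b) $\int\Psi_{a,b}\,p\,dG_1=0$ for all $p\in\mathrm{Pol}[a,b]$, and $\|\Psi_{a,b}-1\|_v\le C_1e^{-c_1a^2/b}$.*

Take $v=4N/(1-\rho)^2$, with $\kappa$ on $\mathbb R^m$ and $\Psi$ on $\mathbb R^{N-1}$. Define the depth and the orders

$$n=\min\{L,\lceil\log_2\log\ell_T\rceil\},\qquad a_1=\big\lceil B_1\ell_T^{\,2^{1-n}}\big\rceil,\qquad a_k=\Big\lfloor\frac{a_{k-1}^2}{B_0k}\Big\rfloor .$$

For $t>n$ put

$$w_t=\mathbf 1\{\|y_{t-n-1}\|\le R\}\ \kappa_{a_1}(d_t)\prod_{k=2}^n\Psi_{a_{k-1},2a_k}\big(z(y_{t-k})\big). \tag{6}$$

The constants $R,B_0,B_1$ are chosen large, in that order, and depend only on $N$ and $\rho$.

The factor $\kappa_{a_1}$ multiplies the variance by about $a_1^{m/2}$. It leaves a bias that vanishes to order $a_1$ in the previous date's spread. Each factor $\Psi$ is close to one, so it adds little variance. Yet it moves the bias one date back and nearly squares its order. A bias of order $3\ell_T$ is negligible, so $L$ dates permit $a_1\asymp\ell_T^{2^{1-L}}$.

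## 5 Identification and inference

### 5.1 The minimax rate at each delay

**Theorem 5.1 (Strength from outcomes alone).** *For every support with $D\ge2$, the minimax rate for $\beta$ over $\mathcal P_L$ is*

*(a) $T^{-1/(D+1)}$ if $L=0$;*

*(b) $T^{-1/2}\,\ell_T^{(D-1)/2^{L+1}}$ if $1\le L<\infty$ is fixed;*

*(c) $T^{-1/2}$ if $L=L_T\ge\log_2\log\ell_T$, including $L=\infty$.*

*Estimator (4) attains each rate. Its constants for $L\ge1$ do not depend on $L$.*

Only the smallest partner count enters the exponents. One row attains the rate, although the lower bounds allow estimators that use every row.

The theorem also answers the attribution question. Consider two consecutive windows of $T$ dates, with composition unrestricted within and between them. Comparing the two estimates detects any change in strength of larger order than $\tau_T$, with both error probabilities tending to zero. No test does so for a change of size $c\tau_T$ with $c$ small. The proofs apply to the second window because they use the initial state only through the tail bound (S1).

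### 5.2 A finite-sample interval

**Proposition 5.2 (Coverage under any predictable composition).** *Use the weights (5). Put $\Gamma=\sum w_tr_tr_t^{\mathsf T}$, $\lambda=Th^m$ and $e_3=(0,0,1)^{\mathsf T}$. Consider the interval centered at $\widehat\beta$ with half-width*

$$\rho h\Big\{e_3^{\mathsf T}\Gamma^{-1}e_3\sum_tw_t\Big\}^{1/2}+\Big\{e_3^{\mathsf T}\Gamma^{-1}(\Gamma+\lambda I)\Gamma^{-1}e_3\,\log\frac{\det(I+\Gamma/\lambda)}{\alpha^2}\Big\}^{1/2},$$

*taken to be $\mathbb R$ if $\Gamma$ is singular. It covers $\beta$ with probability at least $1-\alpha$ for every $T$ and every $P\in\mathcal P_0$. Its length is $O_P(T^{-1/(D+1)})$.*

## 6 Observation boundaries

**Date effects.** Replace $\mu$ by an unrestricted $\mathcal F_{t-1}$-measurable scalar $\mu_t$. A change in exposure shared by all nodes can now be absorbed. Define

$$D_2=\min\{|J_i|+|J_k|:\ J_i\cap J_k=\varnothing\}.$$

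**Theorem 6.1 (Support condition under date effects).** *Let $L=0$, and let $\gamma$ be known with $|\gamma|<\rho$.*

*(a) If two partner sets are disjoint, the minimax rate for $\beta$ is $T^{-1/D_2}$.*

*(b) Otherwise, two models with different strengths give the same law to the entire outcome sequence.*

The complete zero-diagonal support falls under (b). For complete support, date effects and immediate feedback, PRP's informal conclusion is therefore exactly right, even when strength is constant.

**Reports with common bias.** Suppose PRP's log-flow reports are also observed, with independent errors and an unrestricted dyad- and date-specific bias shared by both reporters. All our lower bounds use positive weights. The bias $-\log W_{ij,t}$ then makes the reports independent of the outcomes, with one law under both hypotheses. Hence Theorems 5.1 and 6.1 also give the minimax rates of that joint experiment. Common bias makes the reports useless in the worst case, but strength can remain estimable.

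## 7 Conclusion

Outcomes do accumulate information about a constant transmission strength when composition changes at every date. The rate is determined by the smallest partner count and by the delay in the network's response. The first date of delay removes the polynomial loss, and each later date takes the square root of the loss that remains.

These results describe what is attainable as $T$ grows with $N$ fixed. The constants are large, and we have not evaluated the estimators numerically. The upper bounds for $L\ge1$ use Gaussian shocks of known covariance. For short panels on dense supports, reliable reports remain the practical source of information. Growing networks, unknown shock laws and adaptation to an unknown delay are open.

---

# Supplementary Material

## S1 Stability and polynomial lemmas

The absolute row sums of $A_t$ are at most $\rho$. A product of $k$ such matrices therefore has spectral norm at most $\sqrt N\rho^k$, and $\|y_t\|_\infty\le\sum_{k<t}\rho^k(1+\|\varepsilon_{t-k}\|_\infty)$. Jensen's inequality gives

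$$\sup_{P,t}E\exp(c\|y_t\|^2)\le C. \tag{S1}$$

Averaging the same pathwise bound and applying the law of large numbers, we can fix $R$ so that, with probability tending to one uniformly, $\|y_t\|\le R$ at three quarters or more of the dates.

We write $\mathrm{He}_k$ for the Hermite polynomials and $H_k=\mathrm{He}_k/\sqrt{k!}$. Bold indices denote tensor products.

### S1.1 Proof of Lemma 4.1

**1. Representing a functional.** Let $f=dG_1/dG_v$ and $s=(2-1/v)^{-1}\in(1/2,1]$. For a polynomial $p$,

$$\|pf\|_v=(vs)^{q/4}\|p\|_s,\qquad\nabla(pf)=f\{\nabla p-(1-1/v)yp\}.$$

By the Hermite recurrences, differentiation and multiplication by a coordinate have $L^2(G_s)$ norm at most $C\sqrt b$ on $\mathrm{Pol}[0,b]$. Hence $\|\nabla(pf)\|_v^2\le Cb\|pf\|_v^2$.

Let $\Pi$ be the orthogonal projection onto $\mathrm{Pol}[0,C_0b]$ in $L^2(G_v)$. Expansion in Hermite polynomials gives $\|g-\Pi g\|_v^2\le v\|\nabla g\|_v^2/(C_0b)$. For large $C_0$ it follows that $\|\Pi(pf)\|_v\ge\|pf\|_v/2$.

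For $g\in\mathrm{Pol}[0,C_0b]$ we have $\int gp\,dG_1=\langle g,\Pi(pf)\rangle_v$. By Riesz representation, any linear functional $\mathcal L$ on a subspace of $\mathrm{Pol}[0,b]$ equals $p\mapsto\int gp\,dG_1$ for such a $g$ with

$$\|g\|_v\le C\sup_p|\mathcal L(p)|/\|p\|_s .$$

**2. Part (a).** Take $\mathcal L(p)=p(0)$. Odd Hermite polynomials vanish at zero, and $H_{2k}(0)^2=\binom{2k}k4^{-k}\le(k+1)^{-1/2}$. Thus $\sum_{|\mathbf k|\le b}H_{\mathbf k}(0)^2\le Cb^{q/2}$, and Cauchy–Schwarz gives the bound.

**3. Part (b).** Take $\mathcal L(p)=\int p\,dG_1$ on $\mathrm{Pol}[a,b]$, and put $\Psi=1-g$. Since $|\mathcal L(p)|\le\|pf\|_v$, we may assume $b\le a^2$.

The identity $\mathrm{He}_k(\zeta)=\sum_j\binom kj\mathrm{He}_{k-j}(0)\zeta^j$ gives $|H_k(\zeta)|\le e^{\sqrt k|\zeta|}$ for complex $\zeta$. Therefore

$$|p(\zeta)|\le(b+1)^{q/2}e^{\sqrt{2b}\,\|\zeta\|}\|p\|_s,\qquad\zeta\in\mathbb C^q .$$

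Apply Schwarz's lemma on complex lines through zero, with radius $a/\sqrt{2b}$ and a zero of order $a$. On the ball of radius $R_0=e^{-2}a/\sqrt{2b}$ this gives

$$|p|\le(b+1)^{q/2}e^{-a}\|p\|_s\le Ce^{-a^2/(2b)}\|p\|_s .$$

The complement of the ball contributes at most $\|pf\|_v\,G_v(\|y\|>R_0)^{1/2}\le Ce^{-ca^2/b}\|p\|_s$ to $\mathcal L(p)$. ∎

### S1.2 Polynomials with a narrow deep zero

The lower bound needs a converse to step 3: a zero of order $a$ can be confined to radius $\varrho$ using degree $O(a^2/\varrho^2)$. On $\mathbb R^m$ put $S_\varrho(d)=\prod_l\{\sin(d_l/\varrho)/(d_l/\varrho)\}^2$. Then $0\le S_\varrho\le1$ and $\int S_\varrho=(\pi\varrho)^m$.

**Lemma S1.** *Fix $\epsilon>0$. For every integer $a\ge1$ and $\varrho\in(0,1]$ there is $\chi_{a,\varrho}\in\mathrm{Pol}[a,b]$, with $b=\lceil C(a/\varrho)^2\rceil$, such that*

$$|1-\chi_{a,\varrho}(d)|\le2S_\varrho(d)+\varrho^me^{\epsilon\|d\|^2}.$$

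*The absolute values of its coefficients sum to at most $e^{Cb}$.*

*Proof.* We use the standard binomial amplification polynomial $B(s)=\sum_{k\le a}\binom{2a}ks^k(1-s)^{2a-k}$. It is divisible by $(1-s)^a$, and Markov's inequality gives $0\le1-B(s)\le2s$ on $[0,1]$.

The entire function $B\circ S_\varrho$ vanishes to order at least $a$ at zero. Its modulus is at most $9^ae^{\sigma\|\zeta\|}$, where $\sigma=4a\sqrt m/\varrho$. By Cauchy's estimate, its homogeneous Taylor term of degree $k$ is at most

$$9^a(e\sigma\|d\|/k)^k\le9^a\{e\sigma^2/(2\epsilon k)\}^{k/2}e^{\epsilon\|d\|^2}.$$

Let $\chi_{a,\varrho}$ be its Taylor polynomial of degree $b$. For large $C$, the omitted terms sum to at most $9^a2^{-b}e^{\epsilon\|d\|^2}\le\varrho^me^{\epsilon\|d\|^2}$. Cauchy's estimate on the unit polydisc bounds the coefficients. ∎

## S2 Proofs of the upper bounds

### S2.1 Immediate feedback and Proposition 5.2

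Given $\mathcal F_{t-2}$, the vector $y_{t-1}$ is $N(\nu,I)$, and $\nu$ is bounded on $\{\|y_{t-2}\|\le R\}$. The vectors $d_t$ and $r_t$ are conditionally independent, because $i\notin J_i$ and contrasts are orthogonal to the mean. Also

$$E(r_tr_t^{\mathsf T}\mid\mathcal F_{t-2})=V(\nu):=r(\nu)r(\nu)^{\mathsf T}+\mathrm{diag}(0,1,1/D)\succ0. \tag{S2}$$

On that event, the conditional mean of $h^{-m}w_tr_tr_t^{\mathsf T}$ lies between $cI$ and $CI$. The conditional mean of $h^{-m}w_tr_t(\beta c_t^{\mathsf T}d_t+\varepsilon_{ti})$ is $O(h)$. Both variables have second moments $O(h^{-m})$.

Each variable differs from its conditional mean by a sum of two martingale differences. The averages over $t$ therefore deviate by $O_P\{(Th^m)^{-1/2}\}=O_P(h)$. Hence $\Gamma/\lambda$ lies between $cI$ and $CI$ with probability tending to one, and $\widehat\theta-\theta=O_P(h)$. The same bounds give the length in Proposition 5.2.

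For coverage, Cauchy–Schwarz bounds $|\beta\sum w_te_3^{\mathsf T}\Gamma^{-1}r_t\,c_t^{\mathsf T}d_t|$ by the first term of the half-width. Theorem 1 of Abbasi-Yadkori et al. (2011) applies to predictable vectors $X_t$ and conditionally standard normal $\xi_t$. With $\Sigma=\lambda I+\sum X_tX_t^{\mathsf T}$, it states that

$$\Big\|\Sigma^{-1/2}\sum X_t\xi_t\Big\|^2\le\log\{\alpha^{-2}\det(\Sigma/\lambda)\}$$

with probability at least $1-\alpha$. Taking $X_t=w_tr_t$ and applying Cauchy–Schwarz gives the second term. ∎

### S2.2 Delayed feedback

All constants in this subsection are independent of $n$. Write $\kappa=\kappa_{a_1}$ and $\Psi_k=\Psi_{a_{k-1},2a_k}$.

**1. Orders.** Let $\log C_*=\sum_{k\ge2}2^{1-k}\log(2B_0k)$ and $C_2=2C_0+2$. For large $B_1$, induction on $\log a_k\ge2\log a_{k-1}-\log(2B_0k)$ gives $a_k\ge(a_1/C_*)^{2^{k-1}}$. Consequently

$$a_k\ge C_2a_{k-1},\qquad a_n\ge3\ell_T,\qquad\eta_k:=\|\Psi_k-1\|_v\le C_1e^{-c_1B_0k/2}. \tag{S3}$$

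**2. Second moments.** Fix $t$. Condition on $\mathcal G=\mathcal F_{t-n-1}$, and work on the event $\{\|y_{t-n-1}\|\le R\}$. Since $n\le L$, the matrices $W_{t-n},\dots,W_t$ are now fixed. Thus $(y_{t-n},\dots,y_t)$ is a Gaussian Markov chain with bounded means. By Section S1, its joint covariance lies between $(1+\sqrt N)^{-2}I$ and $N(1-\rho)^{-2}I=(v/4)I$.

The density of any $k$ of these vectors is therefore at most $C^k$ times the product density of $G_{v/2}$. Let $p$ be a polynomial in $(y_{t-1},y_t)$ of degree at most two with bounded coefficients. Absorbing $p^2$ into the larger variance $v$ gives, for any set $\mathcal S$ of these dates,

$$E\Big\{p^2\prod_{s\in\mathcal S}g_s(y_s)^2\,\Big|\,\mathcal G\Big\}\le C\prod_{s\in\mathcal S}\big(C\|g_s\|_v^2\big). \tag{S4}$$

Let $Z_t$ be an entry of $w_tr_tr_t^{\mathsf T}$ or of $w_tr_t(y_{ti}-\theta^{\mathsf T}r_t)$. Let $Z_t^{(j)}$ omit the factors $\Psi_k$ with $k>j$. Expand each $\Psi_k$ as $1+(\Psi_k-1)$ and apply (S4). In conditional $L^2$ norm,

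$$\|Z_t^{(j)}\|_{L^2}\le C\|\kappa\|_v,\qquad\|Z_t-Z_t^{(j)}\|_{L^2}\le C\|\kappa\|_v\sum_{k>j}\eta_k. \tag{S5}$$

**3. Bias.** Use the coordinates $(z(y),\bar y)$, where $\bar y$ is the mean of all entries of $y$. Let $\mathcal Q[a]$ consist of the polynomials of degree at most $C_2a$ whose monomials all have degree at least $a$ in $z$. Since $A_s\mathbf 1=(\gamma+\beta)\mathbf 1$, the vector $z(\mu\mathbf 1+A_sy)$ is linear in $z(y)$. Substitution of $\mu\mathbf 1+A_sy$ for $y$ therefore preserves $\mathcal Q[a]$.

For a polynomial $g$, its mean under $N(\nu,I)$ is a polynomial in $\nu$ of no larger degree. That mean equals

$$e^{-\|\nu\|^2/2}\sum_{j\ge0}\frac1{j!}\int g(y)(\nu^{\mathsf T}y)^j\,dG_1(y). \tag{S6}$$

Apply (S6) to $g(d)=\kappa(d)d$. The terms with $j<a_1$ vanish by Lemma 4.1(a). Since $r_t$ and $d_t$ are conditionally independent, integrating out $y_{t-1}$ turns each entry of $\kappa(d_t)r_td_t^{\mathsf T}$ into an element of $\mathcal Q[a_1]$.

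Next let $p\in\mathcal Q[a_{k-1}]$. By (S3), $p=\sum_l\bar y^{\,l}p_l(z)$ with $p_l\in\mathrm{Pol}[a_{k-1},a_k]$. Apply (S6) to $\Psi_kp_l$. The terms with $j\le a_k$ vanish by Lemma 4.1(b). Because $z$ and $\bar y$ are independent, the Gaussian mean of $\Psi_kp$ lies in $\mathcal Q[a_k]$.

By induction, each entry of $E(w_tr_td_t^{\mathsf T}\mid\mathcal G)$ equals $p(\nu)$ for some $p\in\mathcal Q[a_n]$, where $\nu=E(y_{t-n}\mid\mathcal G)$ is bounded. Write $p(\nu)$ as an expectation under $\nu=0$, with the likelihood ratio $\exp(\nu^{\mathsf T}y_{t-n}-\nu^{\mathsf T}\nu/2)$. Cauchy–Schwarz and step 2 give $|p(\nu)|\le C\|\kappa\|_ve^{\|\nu\|^2/2}$, also for complex $\nu$.

Multiply $z(\nu)$ by a complex scalar and apply Schwarz's lemma with radius $\sqrt{a_n}$. For large $T$,

$$|p(\nu)|\le C\|\kappa\|_v\,e^{Ca_n}a_n^{-a_n/2}\le T^{-1}.$$

The vector $c_t$ is $\mathcal G$-measurable, and $\varepsilon_{ti}$ is centered given $\mathcal F_{t-1}$. Hence $E\{w_tr_t(y_{ti}-\theta^{\mathsf T}r_t)\mid\mathcal G\}=O(T^{-1})$.

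**4. The design matrix.** Now let $\nu=E(y_{t-1}\mid\mathcal F_{t-2})$. By (S6) and Lemma 4.1(a),

$$\Big|E\{\kappa(d_t)\mid\mathcal F_{t-2}\}-e^{-\|d_i(\nu)\|^2/2}\Big|\le C\|\kappa\|_v\sum_{j>a_1}\frac{(\sqrt2\|\nu\|)^j}{\sqrt{j!}} .$$

The right side tends to zero as $a_1\to\infty$, uniformly on $\{\|\nu\|\le a_1^{1/4}\}$. The complementary event has conditional probability at most $Ce^{-c\sqrt{a_1}}$. Its contribution also tends to zero, by (S5) and $\|\kappa\|_v\le C_1a_1^{m/4}$. After this replacement, (S4) allows us to replace $\prod\Psi_k$ by one. With $V$ as in (S2),

$$E(w_tr_tr_t^{\mathsf T}\mid\mathcal G)=E\{e^{-\|d_i(\nu)\|^2/2}V(\nu)\mid\mathcal G\}+O\Big(\sum_k\eta_k\Big)+o_{a_1\to\infty}(1).$$

The first term is at least $2cI$, since $\nu$ has a bounded conditional second moment. Choosing $B_0$ and then $B_1$ large makes the whole expression at least $cI$.

**5. Fluctuations.** For jointly Gaussian vectors, the maximal correlation between square-integrable functions equals the maximal correlation between linear functions (Kolmogorov and Rozanov, 1960). Given $\mathcal G$, the maximal correlation of $y_{t-k}$ and $y_{t-j}$ is thus at most $C\rho^{k-j}$ for $j<k\le n$.

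For $2\le k\le n$, apply this bound to $Z_t^{(j)}$ with $j=\lceil k/2\rceil$. The Markov property and (S5) give

$$\|E(Z_t\mid\mathcal F_{t-k})-E(Z_t\mid\mathcal G)\|_{L^2}\le C\|\kappa\|_ve^{-ck}.$$

For $k\le1$ the same bound follows directly from (S5). It then holds for the projection $E(Z_t\mid\mathcal F_{t-k})-E(Z_t\mid\mathcal F_{t-k-1})$ as well. For fixed $k$, these projections are martingale differences in $t$. Summing over $t$ and then over $k$ gives

$$\frac1T\sum_t\{Z_t-E(Z_t\mid\mathcal F_{t-n-1})\}=O_P(\|\kappa\|_vT^{-1/2}).$$

**6. Conclusion.** By the choice of $R$ and steps 4 and 5, $T^{-1}\sum w_tr_tr_t^{\mathsf T}\succeq cI$ with probability tending to one. Steps 3 and 5 then give

$$\widehat\theta-\theta=O_P(a_1^{m/4}T^{-1/2})=O_P\big(T^{-1/2}\ell_T^{\,m/2^{n+1}}\big).$$

For fixed $L$ we eventually have $n=L$. In case (c), $\ell_T^{2^{-n}}\le e$. ∎

## S3 Immediate feedback: lower bound and date effects

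Each lower bound constructs two outcome laws $P_0,P_1$ with strengths $\beta_0$ and $\beta_1=\beta_0+\delta$, and with relative entropy at most $1/2$. By Pinsker's inequality, every estimator then errs by at least $\delta/2$ with probability at least $1/4$ under one of them. We take $\mu=0$ and $\beta_0=(\rho-|\gamma|)/2$, with $\gamma=0$ in Theorem 5.1. In this section $P_0$ has $W_t=W^0$.

**Theorem 5.1(c).** Use $W^0$ under $P_1$ too. The relative entropy is at most $CT\delta^2$, so $\delta=cT^{-1/2}$ suffices.

**Theorem 5.1(a).** Evaluate $x_l$ and $d_l$ at $y_{t-1}$, and put $C_3=2N/\beta_0$. By (2), row $l$ can have the exposure

$$x_l+(\delta/\beta_1)(\xi-x_l)\qquad\text{whenever}\quad|\xi-x_l|\le\|d_l\|/(C_3\delta). \tag{S7}$$

Under $P_1$, use (S7) with $\xi=0$ where it is available, and equal weights elsewhere. The conditional means under the two laws differ by $\delta x_l\mathbf 1\{\|d_l\|<C_3\delta|x_l|\}$.

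For $t\ge2$, given $\mathcal F_{t-2}$, the vector $d_l$ has a bounded density, has dimension at least $m$, and is independent of $x_l$. The chain rule and (S1) give $\mathrm{KL}(P_0\|P_1)\le CT\delta^{m+2}$. Take $\delta=cT^{-1/(D+1)}$. ∎

**Theorem 6.1.** Suppose one number $\xi$ satisfies (S7) for all rows. These exposures, together with $\mu_t=-\delta\xi$, reproduce the conditional mean under $P_0$ exactly.

Finitely many intervals on a line have a common point if they intersect pairwise. Such a $\xi$ therefore exists if

$$C_3\delta|x_i-x_k|\le\|d_i\|+\|d_k\|\qquad\text{for all }i,k. \tag{S8}$$

We take the smallest one. If $j\in J_i\cap J_k$, then

$$|x_i-x_k|\le|x_i-y_{t-1,j}|+|y_{t-1,j}-x_k|\le\|d_i\|+\|d_k\| .$$

Overlapping pairs thus always satisfy (S8) when $C_3\delta\le1$. This proves (b).

For the lower bound in (a), use $W^0$ and $\mu_t=0$ when (S8) fails. Failure requires a disjoint pair with $\|(d_i,d_k)\|\le C\delta\|y^\perp\|$, where $y^\perp$ is the component of $y_{t-1}$ orthogonal to these contrasts. The contrasts have dimension at least $D_2-2$ and are conditionally independent of $y^\perp$. On this event the conditional means differ by at most $C\delta\|y^\perp\|$. Hence $\mathrm{KL}(P_0\|P_1)\le CT\delta^{D_2}$.

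For the upper bound, take a pair that attains $D_2$. Subtracting its two equations removes $\mu_t$. After the known own-lag terms are removed, the difference has the form (3), with the single regressor $x_i-x_k$ and the spread $(d_i,d_k)\in\mathbb R^{D_2-2}$. Disjointness makes the regressor and the spread conditionally independent.

Replace $\|y_{t-2}\|$ by $\|z(y_{t-2})\|$ in (5). The range of $y_t$ is at most $\rho$ times the range of $y_{t-1}$ plus the range of $\varepsilon_t$, so $R$ can be chosen as before. The argument of Section S2.1 now applies with $m=D_2-2$ and $h=T^{-1/D_2}$. ∎

## S4 Delayed feedback: the lower bound

Fix $1\le L<\infty$. Constants may now depend on $L$. In this section $d_l$ denotes only the first $m$ contrasts of row $l$. Let $\omega=2^J$ be the largest power of two with $\omega^{2^L}\le c_2\ell_T$, and put

$$\delta=c_3\,\omega^{m/2}T^{-1/2}\asymp T^{-1/2}\ell_T^{\,m/2^{L+1}},$$

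where $c_2$ and $c_3$ are small constants.

**1. The two models.** Let $r_0=c_0\omega^{-2m}$, with $c_0$ and an integer $K$ to be chosen in step 5. The seed $U$ consists of independent *probes* $u_t=(u_{tl})_{l\le N}\in\mathbb R^{Nm}$. With probability $1-\omega^{-m}$ a probe is inactive and equals zero. Otherwise it is uniform on $\{0,r_0^2/K,2r_0^2/K,\dots,r_0^2\}^{Nm}$.

In (2), use the coefficient $u_{tl}/\beta_0$ under $P_0$ and $(u_{tl}-\delta F_{tl})/\beta_1$ under $P_1$. Here $F_{tl}$ will be a function of

$$u=(u_{t-L},\dots,u_{t-1})\qquad\text{and}\qquad y_*=y_{t-L-1},$$

with $\|F_{tl}\|\le M:=T^{1/8}$. Since $r_0\to0$ and $\delta M\to0$, both models belong to $\mathcal P_L$ for large $T$. With $x_l,d_l$ evaluated at $y_{t-1}$, the model $P_1$ reads

$$y_{tl}=\beta_0x_l+u_{tl}^{\mathsf T}d_l+\delta\Delta_{tl}+\varepsilon_{tl},\qquad\Delta_{tl}=x_l-F_{tl}^{\mathsf T}d_l .$$

The model $P_0$ omits $\delta\Delta_{tl}$. Note that $\|\Delta_t\|\le CM\|y_{t-1}\|$. We set $F_{tl}=0$ for $t\le L+1$.

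**2. Reduction to a prediction error.** Let $\|\Delta\|\le B$, let $\Delta'$ be an independent copy, and let $\varepsilon\sim G_1$ be independent of $\Delta$. The bound $\mathrm{KL}\le\log(1+\chi^2)$ and Hoeffding's lemma give

$$\mathrm{KL}\{\mathrm{law}(\delta\Delta+\varepsilon)\,\|\,G_1\}\le\log Ee^{\delta^2\Delta^{\mathsf T}\Delta'}\le\delta^2\|E\Delta\|^2+\delta^4B^4/2 .$$

The probe $u_t$ is independent of $(y_{<t},\Delta_t)$ and has the same law in both models. Convexity over $u_t$, the chain rule and (S1) yield

$$\mathrm{KL}(P_1\|P_0)\le\delta^2\sum_tE_1\|E_1(\Delta_t\mid y_{<t})\|^2+CT\delta^4M^4. \tag{S9}$$

Fix $t>L+1$. Let $Q$ be the law of $(y_{<t},u_{<t})$ that follows $P_1$ through date $t-L-1$ and $P_0$ afterwards. For these joint laws, $\mathrm{KL}(P_1\|Q)\le C\delta^2M^2$.

Put $\bar\Delta=E_1(\Delta_t\mid y_{<t})$ and $\phi=2\bar\Delta^{\mathsf T}\Delta_t-\|\bar\Delta\|^2$. Then

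$$E_1\phi=E_1\|\bar\Delta\|^2,\qquad E_Q\phi\le E_Q\|E_Q(\Delta_t\mid y_{<t})\|^2,\qquad|\phi|\le CM^2\|y_{t-1}\|^2 .$$

Squared Hellinger distance is at most relative entropy, so Cauchy–Schwarz gives $|E_1\phi-E_Q\phi|\le C\delta M^3$. It therefore suffices to construct $F_{ti}$, for every row $i$, such that

$$E_Q\big[\{x_i-E_Q(F_{ti}\mid y_{<t})^{\mathsf T}d_i\}^2\big]\le C\omega^{-m}. \tag{S10}$$

Indeed, (S9) is then at most $C\delta^2+CT\delta^2(\omega^{-m}+\delta M^3+\delta^2M^4)=Cc_3^2+o(1)$.

Let $Q^0$ be defined as $Q$ with the last $L$ probes set to zero. In the remaining steps write $\varepsilon_s=y_s-\beta_0W^0y_{s-1}$ for $t-L\le s<t$. The likelihood ratio of the outcomes given $u$, relative to $Q^0$, is

$$\Lambda_u=\prod_{s=t-L}^{t-1}\prod_{l=1}^N\exp\Big[\varepsilon_{sl}\,u_{sl}^{\mathsf T}d_l(y_{s-1})-\tfrac12\{u_{sl}^{\mathsf T}d_l(y_{s-1})\}^2\Big].$$

Its derivatives at zero are

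$$\partial^{\mathbf k}\Lambda_0=\prod_{s,l}\mathrm{He}_{|\mathbf k_{sl}|}(\varepsilon_{sl})\,d_l(y_{s-1})^{\mathbf k_{sl}}. \tag{S11}$$

We will find a polynomial $g$ with $g^{\mathsf T}d_i\approx x_i$, expand it in the functions (S11), and realize it approximately as a conditional mean.

**3. A polynomial compensator.** We have $\sum_s\|y_s\|^2\le C(\sum_s\|\varepsilon_s\|^2+\|y_*\|^2)$. Integrating over $y_*$ with (S1) shows that the $Q^0$-density of $(y_{t-L},\dots,y_{t-1})$ is at most $C\exp(-c_4\sum_s\|y_s\|^2)$. We use Lemma S1 with $\epsilon=c_4/(4N+4)$.

For $0\le j\le J$ put

$$\chi^{(j)}=\chi_{1,2^{-j}},\qquad\chi^{(-1)}=0,\qquad\vartheta_j=2^{J-j},\qquad\varrho_j=\vartheta_j^{-1-2^{-L}} .$$

Each $\chi^{(j)}$ vanishes at zero. Hence $x_i\{\chi^{(j)}-\chi^{(j-1)}\}(d_i)=p_j^{\mathsf T}d_i$ for a vector $p_j$ of polynomials of degree at most $b_{j1}=\lceil C4^j\rceil$. For $k=2,\dots,L$ define

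$$X_{jk}(y)=\prod_{l=1}^N\chi_{b_{j,k-1},\varrho_j}(d_l(y)),\qquad b_{jk}=\lceil C(b_{j,k-1}/\varrho_j)^2\rceil,$$

with $C$ large enough that $b_{jk}\ge b_{j,k-1}+\deg X_{jk}$. Induction on $k$ gives

$$b_{jk}\le C\omega^{2^k}\vartheta_j^{\,-2+(2^k-2)2^{-L}}\le b:=\lceil C\omega^{2^L}\rceil .$$

The compensator is

$$g=\sum_{j=0}^Jp_j(y_{t-1})X_j,\qquad X_j=\prod_{k=2}^LX_{jk}(y_{t-k}).$$

Telescoping gives

$$x_i-g^{\mathsf T}d_i=x_i\{1-\chi^{(J)}(d_i)\}+\sum_{j=0}^Jx_i\{\chi^{(j)}-\chi^{(j-1)}\}(d_i)\,(1-X_j).$$

Integrate against the product weight $\exp(-c_4\sum_s\|y_s\|^2)$. By Lemma S1, the first term has squared norm $O(\omega^{-m})$. In the $j$th summand, the factor that depends on $y_{t-1}$ has squared norm $O(2^{-jm})$.

The factor $1-X_j$ depends only on earlier dates. Telescoping its product and using $|\chi(d)|\le4e^{\epsilon\|d\|^2}$ shows that its squared norm is $O(\varrho_j^m)$. Therefore

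$$\|x_i-g^{\mathsf T}d_i\|_{L^2(Q^0)}\le C\omega^{-m/2}\Big(1+\sum_{j=0}^J\vartheta_j^{-m2^{-L-1}}\Big)\le C\omega^{-m/2}. \tag{S12}$$

**4. Expansion in derivatives of the likelihood ratio.** Define

$$\mathcal A=\{\|y_*\|\le\omega^{2m},\ \ |d_{l1}(y_*)|\ge\omega^{-2m}\text{ for all }l\}.$$

The vector $y_*$ is conditionally Gaussian with identity covariance, so (S1) gives $Q(\mathcal A^c)\le C\omega^{-2m}$. We claim that, on $\mathcal A$,

$$g=\sum_{|\mathbf k|\le Lb}g_{\mathbf k}(y_*)\,\partial^{\mathbf k}\Lambda_0,\qquad\sum_{\mathbf k}\|g_{\mathbf k}(y_*)\|\le e^{Cb\log b}. \tag{S13}$$

Fix $j$ and work backward from $s=t-1$. At date $s=t-k$, each term contains a polynomial $p(y_s)$ of degree at most $b_{jk}$ that has not yet been expanded. Write

$$p(y_s)=\sum_{|\mathbf n|\le b_{jk}}\mathrm{He}_{\mathbf n}(\varepsilon_s)\,p_{\mathbf n}(y_{s-1}),\qquad\deg p_{\mathbf n}\le b_{jk}.$$

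If $k<L$, multiply by $X_{j,k+1}(y_{s-1})$. Every term in its expansion contains, for each row $l$, a monomial in $d_l$ of degree at least $b_{jk}\ge n_l$. Split off a monomial of degree exactly $n_l$ from each. Together with $\mathrm{He}_{\mathbf n}(\varepsilon_s)$, these monomials form the date-$s$ factor of (S11). What remains is a polynomial in $y_{s-1}$ of degree at most $b_{j,k+1}$.

If $k=L$, then $y_{s-1}=y_*$. Multiply and divide by $\prod_ld_{l1}(y_*)^{n_l}$, and put $p_{\mathbf n}(y_*)/\prod_ld_{l1}(y_*)^{n_l}$ into the coefficient.

It remains to track the sum of the absolute coefficients. Linear substitutions and products with the polynomials $\chi$ multiply it by at most $e^{Cb}$. Conversion to the Hermite basis multiplies it by at most $b^{Cb}$. The last step multiplies it by at most $\omega^{4mb}$. There are boundedly many operations for each $j$, and $J\le b$. This proves (S13).

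**5. From derivatives to probes.** The vector $u$ has $q=NLm$ coordinates. On $\mathcal A$, for complex $u$ with $\|u\|_\infty\le r_0$,

$$|\Lambda_u|\le\Lambda^*:=C\exp\Big(Cc_0\sum_s\|\varepsilon_s\|^2\Big).$$

Choose $c_0$ so that $\Lambda^*$ is bounded in $L^4(Q^0)$. By Cauchy's estimate, the Taylor polynomial of $\Lambda_u$ of total degree $K$ has error at most $2(qr_0)^K\Lambda^*$ on the grid $\mathcal U=\{0,r_0^2/K,\dots,r_0^2\}^q$.

Let $\mathcal I_u$, $u\in\mathcal U$, be the tensor Lagrange basis of the grid. In one variable, with nodes $0,1/K,\dots,1$, each basis polynomial has absolute coefficient sum at most $2^KK^K/\{j!(K-j)!\}\le11^K$. Thus $|\partial^{\mathbf k}\mathcal I_u(0)|\le\mathbf k!\,r_0^{-2|\mathbf k|}11^{qK}$. Define

$$f(u)=\sum_{\mathbf k}g_{\mathbf k}(y_*)\,\partial^{\mathbf k}\mathcal I_u(0),\qquad\widetilde g=\sum_{u\in\mathcal U}f(u)\Lambda_u .$$

Then $\|f(u)\|\le e^{Cb\log b}11^{qK}$, with $C$ independent of $K$.

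Interpolation reproduces the Taylor polynomial. For $K\ge Lb$, (S13) therefore gives

$$\|\widetilde g-g\|\le2(K+1)^qe^{Cb\log b}(11^qqr_0)^K\Lambda^*\le e^{Cb\log b}\omega^{-K}\Lambda^*$$

when $\omega$ is large. Since $\log b\le C\log\omega$, taking $K$ to be a large constant multiple of $b$ yields

$$\|\widetilde g-g\|\le\omega^{-m}\Lambda^*\qquad\text{on }\mathcal A. \tag{S14}$$

Let $\pi$ be the law of $u$. Every grid point has mass at least $\omega^{-mL}(K+1)^{-q}$. Set

$$F_{ti}=\mathbf 1_{\mathcal A}\,f(u)/\pi(u).$$

Then $\|F_{ti}\|\le e^{Cb\log b}\le T^{1/8}$ for small $c_2$, as step 1 requires.

**6. The prediction error.** Put $Z=\sum_u\pi(u)\Lambda_u$, the density of $y_{<t}$ under $Q$ relative to $Q^0$. On $\mathcal A$, Bayes' formula gives $E_Q(F_{ti}\mid y_{<t})=\widetilde g/Z$.

Write $Z=1-\eta+\eta Z_1$. Here $\eta\le L\omega^{-m}$ is the probability that some probe is active, and $Z_1$ is the density given that event. For large $T$ we have $Z\ge1/2$, and so $(Z-1)^2/Z\le|Z-1|\le\eta(1+Z_1)$. The contribution of $\mathcal A$ to (S10) is

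$$E_{Q^0}\frac{\mathbf 1_{\mathcal A}(x_iZ-\widetilde g^{\mathsf T}d_i)^2}{Z}\le3\eta E_{Q^0}\{x_i^2(1+Z_1)\}+6E_{Q^0}(x_i-g^{\mathsf T}d_i)^2+6E_{Q^0}\big[\mathbf 1_{\mathcal A}\{(g-\widetilde g)^{\mathsf T}d_i\}^2\big].$$

The three terms are $O(\omega^{-m})$ by (S1), (S12) and (S14), respectively. The complement contributes $E_Q(x_i^2\mathbf 1_{\mathcal A^c})\le CQ(\mathcal A^c)^{1/2}\le C\omega^{-m}$. This proves (S10) and completes the proof of Theorem 5.1. ∎

**Remark (Scope).** The constants in Section S4 depend on $L$. We prove that every fixed delay prevents the parametric rate and that a delay of $\log_2\log\ell_T$ restores it. We do not prove that a growing delay must be that long.
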